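# Functionally Private Frequency Statistics Estimation with Near-Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimate is functionally private if, up to a leakage $\delta$, it reveals nothing beyond the value being estimated. We determine the space this costs on insertion–deletion streams of length $n$, for every statistic $\sum_k g(x_k)$ where $g$ is even, vanishes at zero, and is elsewhere polynomially bounded above and below. At constant accuracy and small leakage $\delta\ge n^{-c}$, the cost is the least $K$ such that some $f$ within a factor $1\pm\delta$ of $g$ satisfies
$$|f(z+y)+f(z-y)-2f(z)|\le 2Kf(y).$$
The bounds match up to polylogarithmic factors, a constant factor in $\delta$, and a polynomial change in the range of $y,z$. When $g$ itself satisfies the inequality with polylogarithmic $K$, as all moments $F_p$ with $0\le p\le2$ do, we also settle continual release on non-adaptive streams. At constant accuracy and flip number $\lambda\le\sqrt n$, it costs $\lambda$ bits up to polylogarithmic factors.

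## 1 Introduction

Frequency moments and robust losses have the form $G=\sum_k g(x_k)$, where $x_k$ is the net count of key $k$ in a stream. Small sketches approximate many such statistics. Their errors depend on the data, however, so an approximate answer can disclose information that the exact answer would not.

Wang, Pinelis and Song [1] proved that Indyk's $\mathbb F_p$ sketch [2] is differentially private for $p\in(0,1]$. Their proof gives more than they state. It bounds the privacy loss between *any* two streams by the ratio of their moments, so the sketch reveals the moment and nothing else. This is a quantitative form of the functional privacy of Feigenbaum et al. [3]. It protects a single update, a user or a group, to whatever extent the exact statistic is insensitive to them.

The goal in [1] was to close the space gap between private and non-private estimation. We ask how large that gap is for this stronger guarantee. Which statistics admit it, in how much space, and for how many answers?

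For one answer at constant accuracy, the space is governed by how well $g$ satisfies the parallelogram law (Theorems 6 and 8). In particular, polylogarithmic space and polynomially small leakage are compatible exactly when the law holds with a polylogarithmic constant (Corollary 9). The Huber and Tukey losses satisfy it. The truncated square $\min(z^2,\tau^2)$, with $\tau$ a small power of $n$, needs polynomial space, although polylogarithmic space suffices without privacy.

For many answers, the space is also governed by the number of times the value changes appreciably (Theorems 10 and 11). Thus $F_p$, $0\le p\le2$, can be released continually in polylogarithmic space under insertions, but needs $\Omega(\sqrt n)$ bits once deletions are allowed.

**Problem Formulation.** A stream $\mathcal S$ has at most $n$ updates $(k,v)\in[n]\times\{-1,1\}$ and is fixed in advance. Its frequency vector is $x$. Throughout, $g:\mathbb Z\to\mathbb R$ is *admissible*: it is even, $g(0)=0$, and for a fixed $a\ge1$,
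$$(2|z|)^{-a}\le g(z)\le(2|z|)^a\qquad(z\ne0).$$
Hidden constants may depend on $a$. We write $G(\mathcal S)=\sum_kg(x_k)$, and $G_f$ when $f$ replaces $g$. An algorithm is $(\gamma,\eta)$-accurate if its output lies in $(1\pm\gamma)G$ with probability at least $1-\eta$.

Space is the number of bits kept between updates. Our upper bounds count random seeds, and our lower bounds allow free randomness. The function $g$ is known to the algorithm and computation is unrestricted. As in [1], the internal randomness is secret.

**Definition 1 (Functional privacy).** Let $\operatorname{dist}(\mathcal S,\mathcal S')=|\ln(G(\mathcal S)/G(\mathcal S'))|$, with $0/0=1$. An algorithm $\mathcal M$ is *$(L,\delta)$-private* if, for all pairs of streams,
$$\mathrm{TV}(\mathcal M(\mathcal S),\mathcal M(\mathcal S'))\le L\operatorname{dist}(\mathcal S,\mathcal S')+\delta .$$
It is *strongly* $(L,\delta)$-private if, for all pairs and all events $E$,
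$$\mathbb P[\mathcal M(\mathcal S)\in E]\le e^{L\operatorname{dist}(\mathcal S,\mathcal S')+\delta}\,\mathbb P[\mathcal M(\mathcal S')\in E].$$

The strong form implies the weak form. It also implies pure $(L\ln\rho+\delta)$-differential privacy for every neighboring relation under which $G$ changes by a factor of at most $\rho$. This $\rho$ is the pure multiplicative sensitivity of [1].

**Proof Intuition.** A coin whose bias is an unbiased estimate of $G$, suitably scaled, has a law that depends only on $G$. Privacy therefore comes down to removing bias, and two questions arise.

*Q1. How can a small sketch remove the bias caused by hash collisions?*

*Q2. Why can no algorithm do this in less space?*

For Q1, a collision adds symmetric noise to a frequency, so its effect is a second difference of $g$. We split $g$ into pieces that are smooth at different scales, using kernels that maximize entropy. On each piece, a rapidly converging series undoes the unknown noise.

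For Q2, we show that a small-space algorithm barely notices a small amount of extra symmetric noise. If the parallelogram law fails, this noise changes $G$ appreciably. Privacy lets us exchange the noisy input for a fresh input of about the same value. Repeating the two steps moves $G$ by a large factor while the output hardly moves.

## 2 Related Work

Private approximation was introduced in [3]. Halevi et al. [4] proved computational hardness results by sliding between nearby values, an idea that our first lower bound also uses. Indyk and Woodruff [5] gave a private protocol for Euclidean distance. Madeira and Muthukrishnan [6] derived functional privacy from negligible bias and applied this to $L_p$ estimation, using pseudorandom functions. Woodruff [7] made approximation protocols for nonnegative sums private with polylogarithmic overhead, using interaction and cryptography. Theorem 8 rules out a one-pass analogue of his transformation.

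Pettie and Wang [8] extended stable sketches to all Lévy–Khintchine exponents. With fully random hashing, their construction gives measurements whose expectation depends only on the statistic. Non-private tractability was studied by Braverman and Ostrovsky [9] and by Braverman et al. [10]. These works do not quantify leakage.

Blocki et al. [11] and Tětek [12] obtain differential privacy by adding noise to accurate approximations. Applied to Definition 1, that approach costs $\operatorname{poly}(1/\delta)$ space. Under continual release, polylogarithmic space suffices for event-level private $F_2$ with polylogarithmic additive error [13], while user-level privacy can require polynomial space [14]. The flip number and the use of fresh sketches come from adversarial robustness [15]. There the dependence on the flip number was recently removed for $F_p$, $p\le2$ [16]. Theorem 11 shows that it cannot be removed here.

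Our data structure is the subsampled CountSketch of [17, 18], with a new decoder. Debiasing by products of independent estimates and by telescoping appears in [19, 20, 21]. Our information bound follows the approach of [22].

## 3 Functionally Private Frequency Statistics Estimation

We first extract an inequality from the $\mathbb F_p$ sketch. We then build a nearly unbiased sketch from that inequality alone, and finally make its output private.

### 3.1 Revisiting the $\mathbb F_p$ Sketch

With a fully random projection, each counter of the $\mathbb F_p$ sketch is distributed as $F_p^{1/p}$ times a fixed stable variable. The density bound of [1] says that one counter is strongly $(1/p,0)$-private for $p\le1$.

Stable laws exist because $|z|^p$, $0<p<2$, is a positive mixture of the functions $1-\cos tz$. Define
$$\Delta_yg(z)=\tfrac12g(z+y)+\tfrac12g(z-y)-g(z).$$
Since $\Delta_y(1-\cos tz)=\cos(tz)(1-\cos ty)$, every such mixture satisfies
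$$|\Delta_yg(z)|\le g(y).\tag{1}$$
For $g(z)=z^2$ this is an equality, the parallelogram law.

### 3.2 Parallelogram Constant of a Frequency Statistic

**Definition 2 (Parallelogram constant).** For $0\le\delta\le1/2$, let
$$K(g;N)=\max_{0<|y|\le N,\ |z|\le N}\frac{|\Delta_yg(z)|}{g(y)},\qquad K_\delta(g;N)=\min_{f\text{ even},\ |f-g|\le\delta g}K(f;N).$$

Both quantities are nondecreasing in $N$, and taking $z=0$ shows that they are at least 1. Every $f$ in the minimum is admissible with exponent $a+1$.

**Theorem 1 (Parallelogram constants of common statistics).**

1. For $F_p$ with $0\le p\le2$, $K=1$.
2. Let $g(z)=\phi(|z|)$, where $\phi(t)$ is nondecreasing and $\phi(t)/t^2$ is nonincreasing on $(0,\infty)$. Then $K_\delta=O(1/\delta)$. If also $\phi'$ is locally Lipschitz and $t^2|\phi''|\le A\phi$, then $K\le\max(9,A/2)$.
3. For $g(z)=\min(z^2,\tau^2)$ with an integer $1\le\tau\le N$, $K_\delta=\Theta(\min(\tau,1/\delta))$.

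Part 2 gives $K=O(1)$ for $|z|\ln(1+|z|)$ and for the Huber and Tukey losses, whatever their thresholds.

*Proof for Theorem 1.* Part 1 follows from (1), since $\mathbb I(z\ne0)$ is also a mixture of the functions $1-\cos tz$.

For part 2, assume first the bound on $\phi''$. If $|z|\le2|y|$, then $|\Delta_yg(z)|\le\phi(3|y|)\le9g(y)$. Otherwise $|\Delta_yg(z)|\le\frac{y^2}2\sup_{t\ge|y|}|\phi''(t)|\le\frac A2g(y)$. In general, average $\phi(te^u)$ over $|u|\le\delta/4$. The result is within $1\pm\delta$ of $\phi$ and keeps both monotonicity properties. It has $A=O(1/\delta)$ because $0\le t\phi'\le2\phi$.

For part 3, $|\Delta_yg|\le\min(2\tau|y|,\tau^2)\le2\tau g(y)$, which with part 2 gives the upper bound. For the lower bound we may assume $\delta\le1/8$. Take $y=\max(1,\lceil8\delta\tau\rceil)$. Any $f$ within $1\pm\delta$ of $g$ has $|\Delta_yf(\tau)|\ge\tau y/2-2\delta\tau^2\ge\tau y/4$ and $f(y)\le2y^2$. ∎

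### 3.3 Truncation and Smoothing

Fix an admissible $f$ with exponent $a$, and a bias parameter $\beta\in(0,1/2)$. Put
$$h(z)=f(z)+\zeta^2z^2,\qquad\zeta^2=\beta(2n)^{-a-2}.$$
Then $f\le h\le(1+\beta)f$ on $[-n,n]$.

Let $\Lambda_0$ be the largest power of two not exceeding $(2n)^{-a}$. Put $\Lambda_j=2^j\Lambda_0$, and let $J$ be the first index with $\Lambda_J\ge2(2n)^a$. Every nonzero frequency satisfies $\Lambda_0\le h(x_k)\le\Lambda_J$.

Set $N=\lceil8\sqrt{2\Lambda_J}/\zeta\rceil=(n/\beta)^{O(1)}$ and $K=K(f;N)$. Note that $K(h;N)\le K$. We identify $\mathbb Z_N$ with the integers in $(-N/2,N/2]$. Below, $\|\cdot\|$ is the supremum norm on $\mathbb Z_N$ or the induced operator norm. All operators are convolutions, so they commute.

Let $\chi_\Lambda(t)$ equal $t$ on $[0,\Lambda]$, $t-(t-\Lambda)^2/(2\Lambda)$ on $[\Lambda,2\Lambda]$, and $3\Lambda/2$ beyond. Define
$$c_j=\chi_{\Lambda_j}\circ h,\qquad\rho_j(y)=\min(Kh(y)/\Lambda_j,\,1).$$

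**Lemma 2 (Truncation).** For every $y\in\mathbb Z_N$, $\|\Delta_yc_j\|\le73\Lambda_j\rho_j(y)$.

*Proof.* We first prove a discrete form of Glaeser's inequality on $\mathbb Z$. If $\sqrt{h(z)}\le\zeta N/2$ and $0<|y|\le N$, then
$$\sqrt{h(z+y)}\le\sqrt{h(z)}+\sqrt{2Kh(y)}.\tag{2}$$
Put $b=Kh(y)$ and $m=\lfloor\sqrt{h(z)/b}\rfloor+1$. Both $|z|$ and $(m-1)|y|$ are at most $\sqrt{h(z)}/\zeta\le N/2$. We may therefore sum the second-difference bounds at $z,z-y,\dots,z-(m-1)y$, which gives
$$0\le h(z-my)\le h(z)-m\big(h(z+y)-h(z)\big)+bm(m+1).$$
Hence $h(z+y)-h(z)\le2\sqrt{bh(z)}+2b$, and (2) follows.

Write $\Lambda=\Lambda_j$. If $Kh(y)\ge\Lambda$, the lemma follows from $0\le c_j\le3\Lambda/2$. Otherwise $|y|<N/8$. Since $c_j$ is constant on $|z|\ge N/8$, reduction modulo $N$ has no effect and we may work in $\mathbb Z$.

If $h\ge2\Lambda$ at all three points $z-y,z,z+y$, then $\Delta_yc_j(z)=0$. If not, (2) shows that $\sqrt h\le3\sqrt{2\Lambda}$ at all three. Applying (2) in both directions gives $|h(z\pm y)-h(z)|\le12\sqrt{\Lambda Kh(y)}$. Since $0\le\chi_\Lambda'\le1$ and $|\chi_\Lambda''|\le1/\Lambda$, Taylor's formula yields $|\Delta_yc_j(z)|\le Kh(y)+72Kh(y)$. ∎

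The function $h$ need not be monotone, so smoothing must be adapted to it. We let an optimization problem choose the kernel.

**Lemma 3 (Smoothing).** There are symmetric probability kernels $A_0=I,A_1,\dots,A_J$ on $\mathbb Z_N$ and functions $\psi_j\ge0$ such that:

1. $\|A_j\Delta_y\|\le2\psi_j(y)$ for all $y$, and $\psi_j(y)\le2\rho_j(y)$ for $|y|\le n$.
2. $\mathbb E\psi_j(\sum_iX_i)\le\sum_i\mathbb E\psi_j(X_i)$ for independent symmetric $X_i$.
3. $\|(I-A_j)c_\ell\|\le146\Lambda_j\ln N$ for all $\ell$.

*Proof.* Fix $j\ge1$. For nonnegative rates $\nu=(\nu_y)_{y\ne0}$, let $\mathcal L=\sum_y\nu_y\Delta_y$, and let $p$ be the probability kernel of $e^{\mathcal L}$. Choose $\nu$ to maximize
$$\operatorname{Entropy}(p)-\frac K{\Lambda_j}\sum_y\nu_yh(y).$$
Entropy lies in $[0,\ln N]$ and $h>0$ off zero. So a maximizer exists, and it satisfies $K\sum_y\nu_yh(y)\le\Lambda_j\ln N$.

At the maximizer $p$ is positive everywhere. Otherwise, increasing some $\nu_y$ would move mass to a point of probability zero, with infinite entropy derivative. Define $\psi_j(y)=\sum_z(\sqrt{p(z+y)}-\sqrt{p(z)})^2\le2$. Optimality in the direction $\nu_y$ gives
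$$\frac{Kh(y)}{\Lambda_j}\ge\frac12\sum_z\big(p(z+y)-p(z)\big)\ln\frac{p(z+y)}{p(z)}\ge2\psi_j(y).$$
Thus $\psi_j\le2\rho_j$.

Let $A_j=e^{2\mathcal L}$, whose kernel is $p*p$. The kernel of $A_j\Delta_y$ is $-\frac12(p(\cdot+y)-p)*(p(\cdot-y)-p)$. By Cauchy–Schwarz each factor has $\ell_1$ norm at most $2\sqrt{\psi_j(y)}$. This proves part 1.

By Parseval's identity, $\psi_j(y)$ is a positive combination of the functions $1-\cos(2\pi ty/N)$. Part 2 follows from $1-\prod t_i\le\sum(1-t_i)$ for $t_i\in[-1,1]$. Part 3 follows from $\|(I-A_j)c_\ell\|\le2\|\mathcal Lc_\ell\|$ and Lemma 2.

For $j=0$, let $p$ be the point mass at zero and use $\rho_0(y)=1$ for $0<|y|\le n$. ∎

For an integer $D$, let $\Pi_j=(A_0\cdots A_j)^D$. Define the pieces
$$\varphi_{\ell,j}=\Pi_j(I-A_{j+1}^D)c_\ell\quad(j<\ell),\qquad\varphi_{\ell,\ell}=\Pi_\ell c_\ell.$$
With $W=292D\ln N$, telescoping and Lemma 3 give
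$$\sum_{j\le\ell}\varphi_{\ell,j}=c_\ell,\qquad\varphi_{\ell,j}=A_j^Db_{\ell,j}\ \text{ for some }\|b_{\ell,j}\|\le W\Lambda_j.\tag{3}$$

### 3.4 Nearly Unbiased Sketch

Choose $D$, then $\kappa$, then $r$ to be sufficiently large multiples of $\lceil\log N\rceil$. Let $B$ be the least power of two above $1000(6K+\kappa)$. Algorithm 1 takes a guess $V$ for the value, a power of two between $\Lambda_0$ and $N^{O(1)}$.

> **Algorithm 1.**
>
> **Construct.** Give each key an independent uniform $u_k\in[0,1]$. Key $k$ is *sampled at level $j$* if $u_k\le\pi_j=\min(1,\Lambda_j/V)$. Each level has $rD+1$ independent rows of $B$ counters modulo $N$. In each row, every key has an independent uniform bucket and sign.
>
> **Update.** On $(k,v)$, add $v$ times the sign of $k$ to its bucket, in every row of every level at which $k$ is sampled.
>
> **Query.** For a sampled key $k$ and a row, the counter of $k$ times its sign is $x_k+Z_k$, where $Z_k$ comes from other keys. Let $Z_k'$ be the next counter in cyclic order.
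>
> 1. Key $k$ *passes* level $j$ if the average of $c_j(x_k+Z_k)$ over the first $r$ rows is at least $5\Lambda_j/16$. Let $\ell(k)$ be the highest level passed, or $-1$ if there is none.
> 2. At level $j$, split the next $r(D-1)$ rows into groups of $r$. Let $T_i$ be the average of $-\Delta_{Z_k'}$ over group $i$. Using the last row, set
> $$Y_{k,j}=\sum_{i=0}^{D-1}\big(T_1\cdots T_i\,\varphi_{\ell(k),j}\big)(x_k+Z_k).$$
> 3. Return $Y=\sum_k\sum_{j\le\ell(k)}\mathbb I(u_k\le\pi_j)\,Y_{k,j}/\pi_j$, clipped to $[-UV,UV]$, where $U=O(\log^4N)$.

**Lemma 4 (Bias of Algorithm 1).** Algorithm 1 can be implemented in $K\operatorname{polylog}N$ bits so that $|\mathbb EY-G_f|\le2\beta G_f$ whenever $V\ge2G_f$.

*Proof.* If $x=0$ then $Y=0$, so assume $x\ne0$. Let $H=\sum_kh(x_k)\le V$.

Define $Z_k,Z_k'$, the tests and $Y_{k,j}$ at all levels, as though $k$ were sampled. With this convention $\ell(k)$ and $Y_{k,j}$ are independent of $u_k$. The output is unchanged, because a key sampled at level $j$ is also sampled at every higher level.

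*The sample.* At level $j$, the sum of $\rho_j(x_k)$ over sampled keys has mean at most $K$. The number of sampled keys with $h(x_k)\ge\Lambda_j/8$ has mean at most 8. By Chernoff's bound, these quantities are at most $B/1000$ and $48+\kappa$ at every level, except with probability $2(J+1)2^{-\kappa}$. Call such a sample good.

Given the sample, $Z_k$ and $Z_k'$ have the same symmetric law. Its operator is $P=\prod(I+\Delta_{x_{k'}}/B)$, where the product is over sampled $k'\ne k$. For a good sample, Lemmas 2 and 3 give
$$\|(I-P)c_j\|\le\Lambda_j/10,\qquad\|A_j(I-P)\|\le\mathbb E\|A_j\Delta_{Z_k'}\|\le1/250.\tag{4}$$

*The tests.* By (4) and Hoeffding's inequality, all keys with $h(x_k)\ge\Lambda_j/2$ pass level $j$ and all keys with $h(x_k)\le\Lambda_j/8$ fail, except with probability $N^{O(1)}2^{-\kappa}$. In that case $\ell(k)=-1$ when $x_k=0$. Otherwise
$$\Lambda_{\ell(k)}/8<h(x_k)\le\Lambda_{\ell(k)},\qquad\text{so}\quad c_{\ell(k)}(x_k)=h(x_k).\tag{5}$$

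*The mean before clipping.* Independence from $u_k$ gives $\mathbb EY=\mathbb E\sum_k\sum_{j\le\ell(k)}Y_{k,j}$. Condition on the sample and the test rows. The $T_i$ are independent with mean $I-P$. Writing $\varphi=\varphi_{\ell(k),j}$, the conditional mean of $Y_{k,j}$ is
$$\sum_{i<D}P(I-P)^i\varphi(x_k)=\varphi(x_k)-(I-P)^D\varphi(x_k).$$
For a good sample, (3) and (4) bound the last term by $250^{-D}W\Lambda_j$. When the tests are correct, (3) and (5) show that the terms $\varphi(x_k)$ sum to $H$. In all cases $|Y_{k,j}|\le2^DW\Lambda_j$. Therefore
$$|\mathbb EY-H|\le N^{O(1)}W\big(250^{-D}+2^{D-\kappa}\big).$$

*Clipping.* By (4) and Hoeffding's inequality, all the norms $\|A_jT_i\|$ are at most $1/2$, except with probability $N^{O(1)}2^{-\kappa}$. Then $|Y_{k,j}|\le2W\Lambda_j$ by (3). By (5), at most $\min(48+\kappa,\,8V/\Lambda_j)$ keys contribute at level $j$. Use the first bound when $\pi_j<1$ and the second when $\pi_j=1$. This gives $|Y|=O(J\kappa W)V\le UV$. So clipping changes the mean by at most $N^{O(1)}W2^{D-\kappa}$. Our choices of $D$ and $\kappa$ make the total error at most $\beta\Lambda_0/2$.

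*The random bits.* Each key needs $\operatorname{polylog}N$ random bits. Its contribution to $Y$ depends only on those bits and the final counters, and can be rounded to $O(\log N)$ bits. Let $s=K\operatorname{polylog}N$ bound the length of the counters, the sum and one key's bits together.

Fix a possible value of the counters and the sum. A read-once branching program of width $2^{O(s)}$ can check that this value occurs. It visits the keys in order, accumulating the counters and the contributions computed from the fixed value. Nisan's generator [23] fools such programs with error $2^{-2s}$, using a seed of $O(s\log n)$ bits. Summing over the at most $2^s$ values, the output law changes by at most $2^{-s}$.

With sufficient precision, these changes move the mean by at most $\beta\Lambda_0/2$. The lemma follows from $\Lambda_0\le G_f\le H\le(1+\beta)G_f$. ∎

Call a random variable an *ideal $\sigma$-estimate* of $G_f$ if it always lies in $(1\pm\sigma)G_f$ and has mean exactly $G_f$.

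**Theorem 5 (Nearly ideal estimates).** Let $f$ be admissible and $\sigma,\beta\in(0,1/2)$. For some $N=(n/\sigma\beta)^{O(1)}$, there is a linear sketch of $\sigma^{-2}K(f;N)\operatorname{polylog}N$ bits whose output is within total variation distance $\beta$ of an ideal $\sigma$-estimate of $G_f$.

*Proof for Theorem 5.* Apply Lemma 4 with bias parameter $\sigma\beta/100$. For every guess $V$, keep two independent batches of $O(\sigma^{-2}U^2\log N)$ copies. Start from a guess that exceeds twice every possible value. Halve it while the average of its first batch is at most $V/8$, and output zero if the guesses run out.

Suppose $G_f>0$. By Hoeffding's inequality, the search stops with $2G_f\le V\le16G_f$, and the average of the second batch lies in $(1\pm\sigma/2)G_f$. This fails with probability at most $N^{-C}$, where $C$ is as large a constant as we like. Output the second average.

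The output is always bounded by $N^{O(1)}$. Conditioned on success, its mean is therefore $(1+e)G_f$ with $|e|\le\sigma\beta/10$. Mixing in one of the endpoints $(1\pm\sigma)G_f$, with weight at most $|e|/\sigma$, makes the mean exact. ∎

### 3.5 Functionally Private Release

**Theorem 6 (Upper bound).** Let $g$ be admissible and $\gamma,\eta,\delta\in(0,1/2)$. Put $L=8\gamma^{-1}\ln(4/\eta)$. For some $N=(n/\gamma\eta\delta)^{O(1)}$, there is a one-pass algorithm that is $(\gamma,\eta)$-accurate, is strongly $(L,\delta)$-private, and uses
$$\gamma^{-2}K_{\delta/(8L)}(g;N)\operatorname{polylog}N\ \text{ bits}.$$

*Proof for Theorem 6.* Let $f$ attain $K_{\delta/(8L)}(g;N)$. Suppose first that we have independent ideal $\frac14$-estimates $Y_0,Y_1,\dots$ of $G_f$. If $Y_0=0$, output zero.

Otherwise, run a Poisson process of rate $2Y_0$ and keep its $i$-th point with probability $Y_i/(2Y_0)$. Given $Y_0$, each point is kept independently with probability $G_f/(2Y_0)\ge2/5$. The kept points form a Poisson process of rate $G_f$, *whatever the value of $Y_0$*.

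Let $t$ be the time of the $m$-th kept point, where $m=O(\gamma^{-2}\ln(1/\eta))$. Compute $\ln(m/t)$ plus Laplace noise of scale $1/L$. Since $G_ft$ has the $\mathrm{Gamma}(m,1)$ law, the result is $\ln G_f$ plus noise of a fixed law whose log-density is $L$-Lipschitz. It is therefore strongly $(L,0)$-private with respect to $G_f$. It is within $\gamma/4$ of $\ln G_f$ with probability at least $1-\eta/2$.

Round the result to a grid of spacing $\gamma/8$ with $Q=O(\gamma^{-1}\log n)$ points that covers the possible values of $\ln G_f$. With probability $\eta/4$, replace it by a uniform grid point. Output its exponential. Every grid point now has probability at least $\eta/(4Q)$.

Except with probability $\beta$, the procedure uses $O(m+\log(1/\beta))$ estimates. Supply them by Theorem 5, with $\beta$ so small that the output law changes by at most $\delta\eta/(32Q)$. Every output probability then changes by a factor within $e^{\pm\delta/4}$.

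Finally, $|\ln(G_f/G)|\le\delta/(4L)$ on every stream. Passing from $G_f$ to $G$ thus adds at most $\delta/2$ to the privacy loss and at most $\gamma/8$ to the logarithmic error. ∎

## 4 Space Lower Bound

Write $[z]$ for the point mass at $z$. Let $\nu_y$ be the law of $(\xi-\xi')y$ for independent fair bits $\xi,\xi'$. Given real weights $w_{y,z}$ for $1\le y\le M$ and $|z|\le M$, define the signed measure
$$\omega=\sum_{y,z}w_{y,z}\big(\tfrac12[z+y]+\tfrac12[z-y]-[z]\big).\tag{6}$$

We present a vector $x\in[-2M,2M]^d$ as a random stream. Draw $u,u'$ independently and uniformly from $[dM]^d$. The stream adds $u$, then $u'$, then $x-u-u'$. Its length is at most $6d^2M$.

**Lemma 7 (Small space misses symmetric noise).** For $t\in[0,1]$, let $\mu_t=\sum_yq_y\nu_y+\varrho+t\omega$ be a probability measure on $[-2M,2M]$, where $\varrho+t\omega\ge0$. Suppose that $\sum_z|w_{y,z}|\le\theta q_y$ for all $y$, with $\theta>0$. Then the outputs of any $s$-bit algorithm on $x\sim\mu_0^{\otimes d}$ and on $x\sim\mu_1^{\otimes d}$ are within total variation distance $3\theta(s+1)$.

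*Proof.* Let $\Gamma$ consist of the algorithm's randomness and its states after the first two parts of the stream. It is independent of $x$. Given $\Gamma$, the vectors $u$ and $u'$ are independent. The output is determined by $\Gamma$ and $v=u+u'-x$, so it suffices to bound the derivative in $t$ of their joint law.

Fix $t$. Give each coordinate an independent label, which is either a noise type $y$, with probability $q_y$, or a fixed value drawn from $\varrho+t\omega$. On a coordinate of type $y$, put $X_i=\xi_iy$ and $X_i'=\xi_i'y$. Elsewhere put $X_i=X_i'=0$. Given the labels, $v$ is a translate of $(u-X)+(u'+X')$.

Condition on $\Gamma$ and on all labels except the $i$-th. Let $P_i$ and $P_i'$ be the laws of $u-X$ and $u'+X'$ with $X_i=X_i'=0$. Let $a_{i,y}$ and $a_{i,y}'$ be the $\ell_1$ distances from these laws to their translates by $y$ in coordinate $i$.

A second difference of $P_i*P_i'$ is a convolution of two first differences. So $\Delta_y$, applied in coordinate $i$, maps $P_i*P_i'$ to a measure of $\ell_1$ norm at most $\frac12a_{i,y}a_{i,y}'$. By the product rule, the derivative of the joint law has $\ell_1$ norm at most
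$$\frac12\sum_{i,y,z}|w_{y,z}|\,\mathbb E[a_{i,y}a_{i,y}']\le\frac\theta4\sum_{i,y}q_y\,\mathbb E\big[a_{i,y}^2+(a_{i,y}')^2\big].\tag{7}$$

Pinsker's inequality and the independence of the bits $\xi_i$ give
$$\frac18\sum_{i,y}q_y\mathbb Ea_{i,y}^2\le\sum_iI(\xi_i;u-X\mid\Gamma,\text{labels})\le I(\xi;u-X\mid\Gamma,\text{labels}).$$
Conditioning on the two states raises this information by at most $2s$ bits. Without them, $u_i-X_i$ reveals $\xi_i$ with probability at most $1/d$ and otherwise reveals nothing. The right side is therefore at most $(2s+1)\ln2$.

The same bound holds for $a'$. Hence (7) is at most $4\theta(2s+1)\ln2$. Integrating over $t$ and halving proves the lemma. ∎

**Theorem 8 (Lower bound).** Let $g$ be admissible, $c=1/(40a)$, and $n$ sufficiently large in terms of $a$. Let $C\ge1$, $L\le n^c$ and $n^{-c}\le\delta\le1/(400C^2)$. Suppose a one-pass algorithm with $s$ bits is $(L,\delta)$-private and outputs a value in $[G/C,CG]$ with probability at least $2/3$. Then
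$$s+1\ge\frac{K_{200C^2\delta}(g;\lfloor n^c\rfloor)}{120\,C^2}.$$

*Proof for Theorem 8.* Put $M=\lfloor n^c\rfloor$, $\delta'=200C^2\delta$ and $K=K_{\delta'}(g;M)/3$. No $f$ on $[-2M,2M]$ satisfies both $|f-g|\le\delta'g$ and $|\Delta_yf(z)|\le Kg(y)$ for all $|y|,|z|\le M$. Otherwise its even part, extended by $g$, would give $K_{\delta'}\le2K$.

By separation of compact convex sets, there are weights $w$ such that
$$\sum w_{y,z}\Delta_yf(z)>K\sum|w_{y,z}|g(y)$$
whenever $|f-g|\le\delta'g$. Define $\omega$ by (6), so that the left side is $\langle\omega,f\rangle$. Put $e=\langle\omega,g\rangle$, $\theta=\delta'/K$ and $q_y=\theta^{-1}\sum_z|w_{y,z}|$. Minimizing over $f$ gives
$$\sum_yq_yg(y)+\langle|\omega|,g\rangle<e/\delta'.\tag{8}$$

Let $R=\lceil2C^2/\delta'\rceil\le3C^2/\delta'$. Scale $w$ so that
$$\sum_yq_y+|\omega|(\mathbb Z\setminus\{0\})+Re/g(1)=1/2.$$
By (8) and admissibility, $e\ge(4M)^{-a}/(4R)$. The positive and negative parts $\omega^\pm$ have equal mass, at most $|\omega|(\mathbb Z\setminus\{0\})$. For $0\le j\le R$ we can thus define probability measures
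$$\mu_j^\pm=\sum_yq_y\nu_y+\omega^\pm+\frac{je}{g(1)}[1]+(\text{remaining mass})[0].$$
The means $m_j^\pm$ of $g$ under them satisfy
$$m_j^+=m_{j+1}^-\ge e,\qquad m_0^+<e/\delta',\qquad m_R^-\ge2C^2e/\delta'.$$

Take $d=\lfloor n^{1/3}\rfloor$ coordinates, so that all streams have length at most $n$. Consider the chain
$$\mu_0^+,\ \mu_1^-,\ \mu_1^+,\ \mu_2^-,\ \dots,\ \mu_R^-.$$
Put $\alpha=\delta/(L+1)$. Under each of these product laws, Chebyshev's inequality places $G$ within a factor $1\pm\alpha$ of its mean, except with probability
$$\frac{16R^2(4M)^{4a}}{d\alpha^2}\le\delta.$$
The last inequality holds for large $n$ because $R\le1/\delta$ and $(4a+7)c<1/3$.

A step from $\mu_j^+$ to $\mu_{j+1}^-$ preserves the mean. By privacy, it moves the output law by at most $2\delta+3L\alpha+\delta\le6\delta$. A step from $\mu_j^-$ to $\mu_j^+$ moves it by at most $3\theta(s+1)$, by Lemma 7.

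The typical values at the two ends differ by a factor greater than $C^2$. Accuracy therefore separates their output laws by at least $1/3-2\delta$. Thus
$$\tfrac13-2\delta\le R\big(6\delta+3\theta(s+1)\big)\le0.09+9C^2(s+1)/K,$$
which gives $s+1\ge K/(40C^2)$. ∎

**Corollary 9 (Characterization and separation).** Consider $(\frac14,\frac14)$-accurate one-pass algorithms with $L=n^{o(1)}$.

1. Fix $b>0$ and an admissible $g$. Leakage $n^{-b}$ is achievable in $\operatorname{polylog}n$ space if and only if $K(g;N)\le\operatorname{polylog}N$.
2. For $g(z)=\min(z^2,\tau^2)$, with an integer $\tau\le n^{1/80}$ and $n^{-1/80}\le\delta\le1/1600$, the optimal space is $\min(\tau,1/\delta)$ up to factors of $\operatorname{polylog}n$.

*Proof.* Part 2 and the sufficiency in part 1 follow from Theorems 1, 6 and 8 with $C=2$. For necessity, note that $K_{\delta'}(g;M)\ge K(g;M)/2$ whenever $\delta'\le(4M)^{-2a}/8$. Indeed, such a perturbation changes $\Delta_yg(z)$ by at most $g(y)/4$. Apply Theorem 8 with $\delta=n^{-\min(b,c)}$, and take $M$ to be a sufficiently small power of $n$. ∎

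Without privacy, Theorems 1 and 5 approximate the truncated square in $\operatorname{poly}(\gamma^{-1}\log n)$ space for every $\tau$. So functional privacy can cost exponentially more space than approximation.

## 5 Continual Release

Now let the stream contain up to $n$ queries, with true values $G_1,G_2,\dots$. Definition 1 applies to the whole sequence of answers, for streams with equally many queries, with $\operatorname{dist}=\max_t|\ln(G_t/G_t')|$. Accuracy must hold at all queries simultaneously.

We use the following variant of the *flip number* of [15]. It is the least number of consecutive runs into which the nonzero query values can be cut so that values in a run agree within a factor $e^{\gamma/8}$. For insertion-only streams and $g$ nondecreasing on $\mathbb N$, it is $O(\gamma^{-1}\log n)$.

### 5.1 Upper Bound

**Theorem 10 (Continual upper bound).** Let $g$ be admissible, $1\le\lambda\le n$ and $\gamma,\eta,\delta\in(0,1/2)$. For some $N=(n/\gamma\eta\delta)^{O(1)}$, there is an algorithm with $\lambda\gamma^{-4}K(g;N)\operatorname{polylog}N$ bits that is $(\gamma,\eta)$-accurate on streams of flip number at most $\lambda$. On all streams it is $(L,\delta)$-private, with $L=\lambda\gamma^{-2}\operatorname{polylog}N$.

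*Proof for Theorem 10.* We describe a mechanism that sees only the exact values, and then simulate it in small space.

Put $\alpha=\gamma/8$, and take sufficiently large integers $m=O(\gamma^{-1}\log(n/\gamma\eta))$ and $\Phi=O(\lambda\gamma^{-1}\log n)$. A *test of rate $\rho$* fires with probability $1-e^{-\rho}$. The mechanism keeps a number $y$, initially 1. On a query with $G=0$ it answers zero. Otherwise it proceeds as follows.

1. While a test of rate $(e^{-2\alpha}G/y)^m$ fires, multiply $y$ by $e^\alpha$.
2. While a test of rate $(e^{-2\alpha}y/G)^m$ fires, divide $y$ by $e^\alpha$.
3. Answer $y$.

After $\Phi$ fires in total, it performs no more tests.

*Accuracy.* Call $\ln(G/y)$ in step 1, and $\ln(y/G)$ in step 2, the gap of the test. There are at most $2n+\Phi$ tests. With probability at least $1-\eta/2$, every test with gap at least $2.5\alpha$ fires and no test with gap at most $1.5\alpha$ fires. Each answer is then within $e^{\pm2.5\alpha}$ of $G$, provided the cap is not reached.

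The first query of a run causes $O(\alpha^{-1}\log n)$ fires. Two consecutive fires in opposite directions require $\ln G$ to move by $2\alpha$, which cannot happen within a run. The rest of the run therefore causes at most two fires, and the cap is not reached.

*Privacy.* Suppose two value sequences are at distance $\Delta$. From the same state, their firing probabilities agree within a factor $e^{m\Delta}$. Couple the two executions until they disagree. The firing probabilities in one execution have expected sum at most $\Phi$. So the probability of a disagreement is at most $\min(1,(e^{m\Delta}-1)\Phi)\le2m\Phi\Delta$.

*Simulation.* Let $\sigma=1/(20m)$. Maintain independent sketches from Theorem 5. Consult one of them at every query. By a union bound, its answers $\widetilde G$ all lie in $(1\pm\sigma)G$, except with probability $n\beta$. Each other sketch is opened at most once, so we may treat it as an ideal estimate $Y$ at a cost of $\beta$ in total variation.

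Put $G^\pm=(1\pm3\sigma)\widetilde G$, so that $G^-\le Y\le G^+$. One fresh estimate gives a coin of bias exactly $G/G^+$, or a coin of bias exactly $t=G/G^--1\le1/2$. Toss coins of the second kind until a tail appears. The number of heads is even with probability $1/(1+t)=G^-/G$.

To run a test of rate $\rho$, compute $\bar\rho\ge\rho$ by replacing $G$ with $G^+$ in step 1, or with $G^-$ in step 2. Draw a $\mathrm{Poisson}(\bar\rho)$ number of proposals. Accept each with probability $\rho/\bar\rho$, using $m$ coins of bias $G/G^+$ or $G^-/G$. Stop and fire at the first acceptance. The test fires with probability exactly $1-e^{-\rho}$, whatever $\widetilde G$ is.

Every proposal examined is accepted with probability at least $4/5$, and there are at most $\Phi$ acceptances. Hence $O(m(\Phi+\log(1/\beta)))$ fresh sketches suffice, except with probability $\beta$. Choose $\beta$ so that the total simulation error is at most $\min(\delta,\eta)/2$. Theorem 5 gives the space bound. ∎

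### 5.2 Lower Bound

The factor $\lambda$ is needed even for constant leakage and any constant approximation factor. The reason is that a private algorithm cannot tell a query about unknown data from a calibration query with the same value. Its errors on the two kinds cancel, and averaging recovers a precise answer.

**Theorem 11 (Continual lower bound).** Let $g$ be admissible, and fix $\gamma\in(0,1/2)$ and $C\ge1$. Suppose an algorithm answers after every update and is $(L,0.01)$-private for some finite $L$. Suppose that, on every stream of flip number at most $\lambda$, all its answers are within a factor $C$ with probability at least $0.99$. Then, for large $\lambda$ and $n$, it uses $\Omega_{\gamma,C}(\min(\lambda,\sqrt n))$ bits.

*Proof for Theorem 11.* In the Gap-Hamming problem, Alice and Bob hold $\mathbf a,\mathbf b\in\{0,1\}^d$ at distance $d/2+u$, where $d$ is even and $|u|\ge\sqrt d$. Finding the sign of $u$ with probability $0.9$ takes $\Omega(d)$ bits of one-way communication, even with public randomness [24].

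All frequencies below lie in $\{-1,0,1\}$, and we normalize $g(1)=1$. Alice decrements the keys $(i,\mathbf a_i)$ and sends the state. Bob decrements $R+2d$ keys of his own, where $R=\lceil2C^2d\rceil$. He then plays $q=\lceil6400(R+1)^2/d\rceil=O(d)$ independent rounds.

In round $j$ he draws a uniform sign $s_j$ and a uniform $\theta_j\in\{0,\dots,R\}$. From his own keys, he selects $\theta_j$ of frequency 0 and $R-\theta_j$ of frequency $-1$. If $s_j=1$, he also selects the $d$ keys $(i,\mathbf b_i)$. If $s_j=-1$, he instead selects $d/2$ more of his own keys of each kind. He increments the selected keys in uniformly random order and sets $\beta_j=1$ if the answer then exceeds $4Cd$, and $\beta_j=0$ otherwise. Finally he undoes the increments in reverse order.

Put $v_j=\theta_j+u\,\mathbb I(s_j=1)$. Exactly $d/2+v_j$ of the $R+d$ increments raise $G$ by one, and the others lower it by one. So, given $v_1,\dots,v_q$, the entire sequence of true values is independent of the signs. The value when $\beta_j$ is recorded is $3d+2v_j$. Accuracy therefore forces $\beta_j=0$ when $v_j\le d/2$, and $\beta_j=1$ when $v_j\ge R-d/2$.

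Call a round *middle* if $v_j\in[0,R]\cap[u,R+u]$. Call it *high* or *low* if $v_j$ lies above or below this interval. High rounds have $s_j=\operatorname{sgn}u$. When all answers are accurate,
$$\sum_js_j\beta_j=\operatorname{sgn}(u)\cdot\#\{\text{high rounds}\}+\sum_{\text{middle}}s_j\beta_j.$$

The number of high rounds is binomial with mean $q|u|/(2R+2)\ge40\sqrt q$. It exceeds $20\sqrt q$ with probability at least $0.99$.

Given the true values, the signs of the middle rounds are independent and uniform. Fix one representative stream for each value sequence. If the answers came from running the algorithm on the representative, Chebyshev's inequality would bound the last sum by $20\sqrt q$ in absolute value, except with probability $1/400$. By privacy, using the real answers adds at most $0.01$ to this probability. Hence Bob recovers $\operatorname{sgn}u$ with probability at least $0.9$.

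The stream has length $O(d^2)$. Before the rounds, $G$ only increases. During the rounds, $G\ge2d$ and each update changes it by one. The flip number is therefore $O(d)$. Taking $d$ to be a small constant multiple of $\min(\lambda,\sqrt n)$ completes the proof. ∎

## 6 Conclusion & Future Work

The guarantee implicit in [1] extends well beyond stable distributions. For an admissible statistic, it is available with polynomially small leakage in polylogarithmic space exactly when the parallelogram law holds with a polylogarithmic constant. For those statistics, continual release at constant accuracy and such leakage costs the flip number $\lambda\le\sqrt n$, up to polylogarithmic factors.

Several questions remain. First, Theorems 6 and 8 evaluate the parallelogram constant on different polynomial ranges. When it grows polynomially, as for $F_p$ with $p>2$, they do not determine the exponent of $n$. Second, for large $K$ the continual upper bound multiplies $K$ by $\lambda$, while our lower bounds treat the two separately. Third, we bound only space. Efficient constructions of the kernels in Lemma 3, and faster decoding, would be needed to make the algorithm practical.
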